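# Generalized Linear Bandits with a Flat Link: Heteroscedastic Noise and the Optimal Dimension Exponent on Fixed Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized linear bandits in dimension $d$ whose known, increasing link has slope of order $|z|^{p-1}$ for some $p\ge3$, such as the cubic link. The action set is fixed but arbitrary, and a variance bound is revealed with each reward. Let $J$ be the sum of these bounds. For polynomial links, the eluder dimension gives regret $d^{p/2+1/2}\sqrt J$, while $d^{p/2}\sqrt T$ is known on the Euclidean ball under unit noise. We show that the optimal exponent for arbitrary fixed action sets is $p/2+1/4$. For every $\alpha>0$, we give an algorithm with regret $\widetilde O(d^{p/2+1/4+\alpha}\sqrt J)$ plus a polynomial additive term. The algorithm is not computationally efficient. Under a bound on the second derivative of the link, we construct an action set on which every algorithm has regret $\widetilde\Omega(d^{p/2+1/4}\sqrt T)$ with unit Gaussian noise, for $d^{p+1/2}\le T\le\exp(d^{1/5})$. The lower bound also covers bandit phase retrieval, where it gives $\widetilde\Omega(d^{5/4}\sqrt T)$.

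## 1 Introduction

In a generalized linear bandit, action $a$ has mean reward $h(\langle\theta^*,a\rangle)$ for a known link $h$ and an unknown parameter $\theta^*\in\mathbb R^d$. The model is the standard nonlinear example in the theory of bandits with general function classes. When the noise level changes between rounds, one wants regret bounds in terms of the total variance $J$.

Anonymous (n.d.) proved two bounds of this kind. The first, for general function classes, has leading term $\sqrt{\dim_E\cdot\log N\cdot J}$, where $\dim_E$ is the eluder dimension and $N$ is a covering number. The second, for generalized linear bandits, scales with the inverse of the smallest slope of $h$. That work leaves the optimal regret open.

The question is unresolved even for $h(z)=z^3$. The second bound is vacuous because the slope vanishes at zero, and the first gives $d^2\sqrt J$. On the Euclidean ball, the rate improves to $d^{3/2}\sqrt T$ (Huang et al., 2021), because the learner can steer its actions toward the steep part of the link. A general action set need not allow this.

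In this paper, we show that the worst case over fixed action sets is $d^{7/4}$ for the cubic link, and $d^{p/2+1/4}$ in general. The reason is a tradeoff. If the action set has only $e^m$ essentially different actions, their rewards can be estimated at a cost proportional to $m$. If it has more, the learner can reach the steep part of the link at a cost proportional to $d/m$, whatever the shape of the set. The hardest sets have $m\approx\sqrt d$.

Our contributions are as follows.

- For $p\ge3$ and every fixed action set, we prove a regret bound with leading term $d^{p/2+1/4+\alpha}\sqrt J$ (Theorem 4.2). This improves the eluder bound by a polynomial factor.
- For twice differentiable links and a wide range of horizons, we prove a lower bound with exponent $p/2+1/4$ (Theorem 5.1). The ball is therefore not the hardest action set.
- We deduce the optimal exponent for every increasing analytic link that has a flat point and has positive slope at both ends of its domain (Corollary 6.1).

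**Table 1:** Leading terms for $h(z)=z^p$ with odd $p\ge3$, up to logarithmic factors.

| Action set | Source | Regret | Bound |
|---|---|---|---|
| Arbitrary | Russo & Van Roy (2013) | $d^{p/2+1/2}\sqrt T$ | Upper |
| Arbitrary | Anonymous (n.d.), sub-Gaussian noise | $d^{p/2+1/2}\sqrt J$ | Upper |
| Euclidean ball | Huang et al. (2021) | $d^{p/2}\sqrt T$ | Upper and lower |
| Arbitrary, fixed | Theorem 4.2 | $d^{p/2+1/4+\alpha}\sqrt J$ | Upper |
| One fixed set | Theorem 5.1 | $d^{p/2+1/4}\sqrt J$ | Lower |

**Notation.** We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, and $\|a\|_\Sigma^2=a^\top\Sigma a$. The map $\mathrm{clip}_B$ projects onto $[-B,B]$, and $\mathrm{sig}(u)=1/(1+e^{-u})$. We write $\mathrm{sd}$ for standard deviation. The positive constants $c,C,d_0$ depend only on $\alpha$ and the constants in our assumptions on the link, and may change between occurrences. The symbols $\widetilde O,\widetilde\Omega$ also hide logarithmic factors.

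## 2 Related work

**Learning with heteroscedastic noise.** Kirschner & Krause (2018) and Zhou et al. (2021) used variance-weighted regression in linear bandits. Anonymous (n.d.) handled general classes by grouping observations into variance levels. Jia et al. (2024) and Pacchiano (2024) studied unknown variances through the eluder dimension. Kim et al. (2026) obtained near-optimal bounds for self-concordant generalized linear models, a family that excludes the links considered here.

**Bandits with flat links.** The classical analysis of generalized linear bandits assumes a positive minimum slope (Filippi et al., 2010). On the ball, Lattimore & Hao (2021) and Huang et al. (2021) obtained optimal rates for phase retrieval and polynomial rewards. Rajaraman et al. (2024) treated general ridge functions with a unit parameter. They also showed that, for some tie-breaking rule, eluder-based optimism needs about $d^{p+1}$ rounds to find a good action. To our knowledge, earlier results leave the exponent for arbitrary fixed action sets anywhere between $p/2$ and $p/2+1/2$. The fourth-root factor of Jin (2026) concerns a different problem, linear bandits with adaptively chosen menus.

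**Tools from earlier work.** We pass from Bayesian to worst-case guarantees by minimax duality, as in Bubeck et al. (2015). Our main inequality uses the tensor-power argument of Welch (1974); see also Latała & Nayar (2020). We simulate nonlinear observations in the manner of Bernoulli factories (Nacu & Peres, 2005). We also use barycentric spanners (Awerbuch & Kleinberg, 2008) and optimal designs (Kiefer & Wolfowitz, 1960).

## 3 Learning framework

### 3.1 Preliminaries

**Bandit model.** The learner knows a finite set $\mathcal A$ in the unit ball of $\mathbb R^d$. No bound depends on $|\mathcal A|$, so compact sets are covered by taking a $1/T$-net. The parameter satisfies $\|\theta^*\|\le1$, and we call $z_a=\langle\theta^*,a\rangle$ the *index* of $a$. In round $t$, the learner plays $a_t\in\mathcal A$ and observes $r_t=h(z_{a_t})+\epsilon_t$ and a number $\sigma_t$. We set
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}h(z_a)-h(z_{a_t})\Big),\qquad J=\sum_{t=1}^T\sigma_t^2.$$

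**Assumption 3.1 (Flat link).** The known link $h\in C^1[-1,1]$ satisfies $h(0)=0$ and
$$\kappa|z|^{p-1}\le h'(z)\le K|z|^{p-1}$$
for a real $p\ge3$ and constants $K\ge\kappa>0$.

**Assumption 3.2 (Noise).** The number $\sigma_t$ is determined by the past and $a_t$. For a known $R\ge1$, conditionally on the past and $a_t$,
$$\mathbb E e^{\lambda\epsilon_t}\le e^{\lambda^2\sigma_t^2}\qquad\text{for all }|\lambda|\le1/R.$$

This holds for $\sigma_t$-sub-Gaussian noise. It also holds for centered noise that is bounded by $R$ and has variance at most $\sigma_t^2$.

**Measurements.** Fix $T\ge2$ and $\delta\in(0,1/2]$, and let $\iota=C\log(dT/\delta)$ with $C$ large. A *measurement* of $a$ with *accuracy* $\omega$ plays $a$ repeatedly and gives round $t$ the weight
$$\lambda_t=\min\{1/R,\ \omega/(2\sigma_t^2)\}.$$
It stops when the total weight reaches $2\iota/\omega$, reducing the last weight to make the total exact, and returns the weighted mean reward. Its *price* is $\omega^{-2}$. Lemma A.2 converts price into a variance-dependent number of rounds.

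### 3.2 Elimination with multi-level exploration

**Existing approach.** A barycentric spanner is a subset of at most $d$ actions that represents every action with coefficients in $[-1,1]$. Estimating its indices to within $\rho/d$ estimates all indices to within $\rho$. This is affordable where the slope is nearly constant. Near the flat point, its price is of order $d^{2p+1}\rho^{-2p}$.

**Our approach.** Algorithm 1 reduces regret minimization to estimating all active indices, and uses a new estimator near the flat point.

**Algorithm 1** Phased elimination

1. Start with all actions active, $x=0$ and $\rho=1$. The active indices lie in $[x-\rho,x+\rho]$.
2. While $\rho\ge1/T$:
   - If $|x|\ge2\rho$, measure a barycentric spanner of the active set with accuracy $\min\{1,\kappa\}(|x|/2)^{p-1}\rho/(8d)$. Invert $h$ on $[x-\rho,x+\rho]$, clipping if needed, and extend linearly to estimates $\hat z_a$.
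   - Otherwise, run the estimator of Theorem 4.1 with $\varrho=\min\{1,3\rho\}$, $\lceil\iota\rceil$ times. Let $\hat z_a$ be the median estimate.
   - Let $\hat z=\max_a\hat z_a$, and keep the actions with $\hat z_a\ge\hat z-\rho/4$.
   - Choose a subinterval of $[-1,1]$ of length $\rho$ that contains $[\hat z-3\rho/8,\hat z+\rho/8]\cap[-1,1]$. Let $x$ be its center, and halve $\rho$.
3. Play any active action in the remaining rounds.

The estimator measures distances between actions by the posterior covariance of $\theta^*$. When the action set has a net of about $e^{\sqrt d}$ points, it estimates the net directly. Otherwise it selects a large, well-spread set of actions. For each level $B$, it tracks a high moment, over this set, of a smoothed posterior probability that an index exceeds $B$.

We show that one of these moments can always be increased cheaply until the covariance has changed in many directions. The moments are bounded, so the covariance must change soon. A log-determinant argument limits how often this can happen.

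## 4 Variance-dependent upper bounds

**Theorem 4.1 (Estimation near a flat point).** Fix $\alpha>0$ and $\varrho\in(0,1]$, and let Assumption 3.2 hold. Let $\mathcal A\subset\mathbb R^d$ be any finite set with $\max_a|z_a|\le\varrho$, and suppose that $h$ satisfies Assumption 3.1 on $[-\varrho,\varrho]$. There is a procedure that, with probability at least $3/4$, returns estimates with
$$\max_a|\hat z_a-z_a|\le\varrho/24.$$
All its measurements have $\omega\le\varrho^p$, and their total price is at most $Cd^{p+1/2+\alpha}\varrho^{-2p}$.

**Theorem 4.2 (Regret on every fixed action set).** Under Assumptions 3.1 and 3.2, for every $\alpha>0$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le C\iota^2d^{p/2+1/4+\alpha}\sqrt J+C\iota^3R\,d^{p+1/2+\alpha}.$$

**Remark 4.3.** The variances may depend on the history and on the chosen action, and $J$ need not be known. The link need not be a polynomial.

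**Remark 4.4.** The estimator is obtained from a minimax theorem. We make no claim about its running time.

## 5 Lower bounds

The lower bound does not use monotonicity.

**Theorem 5.1.** Let $p\ge2$ and $h\in C^2[-1,1]$. Suppose that $|h^{(j)}(z)|\le K|z|^{p-j}$ for $j=0,1,2$, and that $h(z)\ge\kappa z^p/p$ for $z\ge0$. Let the noise be independent $N(0,\sigma^2)$ with $\sigma>0$, and let $J=\sigma^2T$. If $d\ge d_0$ and
$$\max\{1,\sigma^2\}\,d^{p+1/2}\le T\le\exp(d^{1/5}),$$
then there is a fixed finite action set on which every algorithm has, for some $\|\theta^*\|\le1$,
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{c\,d^{p/2+1/4}\sqrt J}{\log^{2p+2}T}.$$

Let $\mathfrak R_h(d,T)$ be the supremum, over fixed action sets, of the minimax expected regret under $N(0,1)$ noise. Taking $\delta=1/T$ in Theorem 4.2 gives the following.

**Corollary 5.2.** Suppose that $h\in C^2[-1,1]$ satisfies Assumption 3.1 and $|h''(z)|\le K|z|^{p-2}$. For $\alpha>0$, $d\ge d_0$ and $d^{p+1/2}\le T\le\exp(d^{1/5})$,
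$$\frac{c\,d^{p/2+1/4}\sqrt T}{\log^{2p+2}T}\le\mathfrak R_h(d,T)\le Cd^{p/2+1/4+\alpha}\sqrt T\log^3T.\tag{5.1}$$

**Remark 5.3.** For $h(z)=z^2$, Theorem 5.1 gives $\widetilde\Omega(d^{5/4}\sqrt T)$. Hence the $\widetilde O(d\sqrt T)$ rate for phase retrieval on the ball does not extend to all fixed action sets.

## 6 Analytic links

**Corollary 6.1.** Let $h$ be increasing on $[-1,1]$ and analytic in a neighborhood of it. Suppose that $h'(\pm1)>0$ and that $h'$ has a zero in $(-1,1)$. Let $p-1$ be the largest multiplicity of such a zero. Then (5.1) holds for $d\ge d_0$ and $d^{3p+2}\le T\le\exp(d^{1/6})$, with constants depending on $h$ and $\alpha$.

**Remark 6.2.** If $h'$ has no zero, the classical $\widetilde O(d\sqrt T)$ bound applies. A single flat point raises the exponent to at least $7/4$.

## 7 Conclusion and future work

We determined the optimal dimension exponent on fixed action sets for smooth increasing links with a flat point of order $p\ge3$, and attained it with a variance-dependent bound, up to a factor $d^\alpha$. It remains open to remove this factor and to find an efficient algorithm. Our upper bound does not cover $1<p<3$ or even links.

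## References

Anonymous. Bandit learning with general function classes: Heteroscedastic noise and variance-dependent regret bounds. Manuscript, n.d.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.

B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

Z. Jia, J. Qian, A. Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*, 2024.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

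S. Kim, J. Lee, and S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.

J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.

R. Latała and P. Nayar. Hadamard products and bounds on moments of random vectors. *Advances in Mathematics*, 2020.

T. Lattimore and B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

A. Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv:2409.16197, 2024.

N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. *Annals of Statistics*, 2024.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

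J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.

L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 1974.

D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

## A Proofs from Section 3

For the analysis, we continue the interaction without noise after round $T$, so that every measurement ends.

**Lemma A.1.** Conditionally on the past, the output $\hat u$ of a measurement has mean $h(z_a)$, and
$$\mathbb P(|\hat u-h(z_a)|>x\omega)\le2e^{-\iota x}\qquad\text{for }x\ge1.$$

*Proof.* The weights are predictable and have a fixed sum, so optional stopping gives the mean. We have $\sum\lambda_t^2\sigma_t^2\le\iota$, and $\exp(\pm\sum\lambda_t\epsilon_t-\sum\lambda_t^2\sigma_t^2)$ are supermartingales. Hence $|\sum\lambda_t\epsilon_t|\le\iota+\iota x\le2\iota x$, except with probability $2e^{-\iota x}$. Divide by $2\iota/\omega$. □

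**Lemma A.2.** Suppose that a sequence of measurements has accuracies $\omega_i\le\Delta\le1$ and total price at most $n/\Delta^2$. Then it occupies at most $(3R\iota n+2\sqrt{\iota nJ})/\Delta$ of the first $T$ rounds.

*Proof.* There are at most $n$ measurements, and so at most $n$ final rounds. At most $\sum_i2R\iota/\omega_i\le2R\iota n/\Delta$ rounds have weight $1/R$. The remaining rounds satisfy $\sum\sigma_t^{-2}\le4\iota n/\Delta^2$. By Cauchy–Schwarz, there are at most $2\sqrt{\iota nJ}/\Delta$ of them. □

## B Proofs from Section 4

### B.1 Normalization

Assumption 3.1 implies
$$|h(x)-h(y)|\ge c\max\{|x|,|y|\}^{p-1}|x-y|\ge c|x-y|^p.\tag{B.1}$$
For $d<d_0$, Theorem 4.1 follows by measuring a spanner with accuracy $c(\varrho/d)^p$. We therefore assume that $d$ is large.

Fix an even integer $q\ge\max\{4p+8,(p^2+2p+2)/\alpha\}$, and set
$$\beta=q^{-2},\qquad\Lambda=d^\beta,\qquad m=\Lambda\sqrt d.$$
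For $0\le j\le q/2$, set
$$D_j=d^{1-j/q},\qquad w_j=\Lambda^{(p+2)j}.$$
Let $w_*=w_{q/2}$ and $M=2000w_*\sqrt d\le d$. Since $d$ is large, $\Lambda$ exceeds each of the finitely many constants and powers of $\log d$ that we absorb into it below.

Multiply all indices by $M/\varrho$ and all rewards by $(M/\varrho)^p$. The rescaled link, still called $h$, satisfies Assumption 3.1 on $[-M,M]$. Our goal becomes accuracy $M/24$. Prices in these units must be multiplied by $(M/\varrho)^{2p}$ at the end.

Using a spanner as a basis and padding with zeros, we may assume that $\mathcal A\subset[-1,1]^d$ and that the parameter lies in
$$\Theta=\{\theta\in[-M,M]^d:\ |\langle\theta,a\rangle|\le M\text{ for all }a\in\mathcal A\}.$$

### B.2 Tests at several levels

For $0<B\le M$, define
$$G_B^{\rm tail}(z)=\mathrm{sig}\Big(\Lambda\,\frac{h(z)-h(3B/4)}{B^p}\Big),\qquad G_B^{\rm bulk}(z)=\frac78G_{B/4}^{\rm tail}(z)+\frac18\,\mathrm{sig}\Big(\frac{h(z)}{(\Lambda B)^p}\Big).$$
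Both are increasing and take values in $(0,1)$. With $\zeta=d^{-10}$, (B.1) gives
$$G_B^{\rm tail}(z)\le\zeta\ \text{ for }z\le B/2,\qquad G_B^{\rm tail}(z)\ge1-\zeta\ \text{ for }z\ge B.\tag{B.2}$$

The function $G_B^{\rm bulk}$ is $C\Lambda/B$-Lipschitz. For $|z|\le B$, this follows from the bound on $h'$. For $|z|>B$, both sigmoid arguments $u$ satisfy $|u'/u|\le C/|z|$, and $\mathrm{sig}'(u)\le1/|u|$.

Each function has a mirror image, built from the link $-h(-\,\cdot)$ and evaluated at $-z$. The *levels* are the powers of $\Lambda$ in $[1,M]$. Each level has four *tests*: the two functions above and their mirror images. List the tests as $G_1,\dots,G_{n_0}$ by increasing level, with tail tests before bulk tests within a level. Then $n_0\le4(q^2+1)$.

**Lemma B.1 (Simulated coins).** For an action $a$ and a test $G$ of level $B$, one can generate a random sign whose conditional mean is within $\zeta$ of $G(z_a)/2$, at price at most $\Lambda^3B^{-6}$.

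*Proof.* By randomizing, it suffices to treat one sigmoid $\mathrm{sig}(u)$, where $u$ is an affine function of $h(z_a)$. Take $n+1$ measurements with accuracy $B^p/(4^{p+1}\Lambda)$, where $n=\lceil C\log d\rceil$. They give conditionally unbiased estimates $u_0,\dots,u_n$ with $\mathbb P(|u_i-u|>x/4)\le2e^{-\iota x}$ for $x\ge1$. Put
$$\hat G=\sum_{j=0}^n\frac{\mathrm{sig}^{(j)}(u_0)}{j!}\prod_{i=1}^j\mathrm{clip}_{1/2}(u_i-u_0).$$
The sigmoid is bounded by one on the strip $|\mathrm{Im}\,u|\le1$. By Cauchy's estimate, its Taylor coefficients have modulus at most one, so $|\hat G|\le2$.

On the event $|u_0-u|\le1/4$, each clipped factor has conditional mean $u-u_0+O(e^{-\iota})$. Hence $\mathbb E\hat G=\mathrm{sig}(u)+O(2^{-n}+e^{-\iota})$. Output a sign with mean $\hat G/2$. The price is at most $C\Lambda^2B^{-2p}\log d\le\Lambda^3B^{-6}$, since $p\ge3$. □

For $w\ge1$, put $\tau=(45w)^2$. The *threshold* $\tau_i$ is $\tau/B^2$ if $G_i$ is a tail test of level $B$, and $2/5$ if it is a bulk test.

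**Lemma B.2 (The last active test is informative).** Let $Z\in[-M,M]$ be random with $\mathrm{Var}\,Z\ge\Lambda^{2p+3}\tau$, and let $f_i=\mathbb EG_i(Z)$.

(a) Some $i$ has $f_i\ge\tau_i$.

(b) Suppose that $f_i\ge\tau_i/2$ and that $f_l<\tau_l$ for all $l>i$. Let $B$ be the level of $G_i$, and write $G=G_i(Z)$. Then
$$|\mathrm{Cov}(Z,G)|\ge3w\,\mathrm{sd}(G),\qquad\frac{\mathrm{Cov}(Z,G)^2}{\mathrm{Var}\,Z}\ge\frac{f_i}{\Lambda^{2p}B^2}.$$

*Proof.* If both tail tests of level $B'$ are below their thresholds, then (B.2) gives $\mathbb P(|Z|\ge B')\le3\tau/B'^2$. The range $B'\le|Z|<\Lambda B'$ then contributes at most $3\Lambda^2\tau$ to $\mathbb EZ^2$. If (a) failed, we would get $\mathbb EZ^2\le1+\Lambda^3\tau$, a contradiction. In case (b), the same argument gives
$$\mathbb E[Z^2;\,|Z|\ge\Lambda B]\le\Lambda^3\tau.\tag{B.3}$$
By symmetry, assume that $G_i$ is increasing. Let $(Z',G')$ be an independent copy of $(Z,G)$, so that
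$$\mathrm{Cov}(Z,G)=\mathbb E[(Z-Z')(G-G');\,Z>Z'].$$

*Tail tests.* The bulk test of level $B$ is below its threshold, so $\mathbb P(Z<B/4)\ge1/2$. Restricting to $Z>B/2$ and $Z'<B/4$ gives
$$\mathrm{Cov}(Z,G)\ge B(f_i-2\zeta)/8\ge Bf_i/10.$$
The first claim follows from $\mathrm{Var}\,G\le f_i$ and $f_i\ge\tau/(2B^2)$. The latter inequality also gives $\tau\le2B^2$, so (B.3) yields $\mathrm{Var}\,Z\le3\Lambda^3B^2$. The ratio in the second claim is therefore at least $f_i^2/(300\Lambda^3)$, which suffices.

*Bulk tests.* Since $f_i\ge1/5$, we have $\mathbb P(Z>B/8)\ge0.08$. Let $\tilde Z=\mathrm{clip}_{\Lambda B}(Z)$. By (B.3), $\mathrm{Var}\,\tilde Z\ge\mathrm{Var}\,Z/4$. When $Z'>B/8$, the second sigmoid in the test and (B.1) give
$$|G-G'|\ge c\Lambda^{-p}B^{-1}|\tilde Z-\tilde Z'|.$$
Thus $\mathrm{Var}\,G\ge c\Lambda^{-2p}B^{-2}\mathrm{Var}\,Z$. Monotonicity and the Lipschitz bound give $\mathrm{Cov}(Z,G)\ge cB\Lambda^{-1}\mathrm{Var}\,G$. Consequently,
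$$\frac{\mathrm{Cov}(Z,G)}{\mathrm{sd}(G)}\ge\frac{c\,\mathrm{sd}(Z)}{\Lambda^{p+1}},\qquad\frac{\mathrm{Cov}(Z,G)^2}{\mathrm{Var}\,Z}\ge\frac{c\,\mathrm{Var}\,Z}{\Lambda^{4p+2}B^2}.$$
Both claims follow from the lower bound on $\mathrm{Var}\,Z$. □

### B.3 The gain from one coin

The factor $n$ in the next lemma is the source of our improvement.

**Lemma B.3.** Let $\nu$ be a finitely supported distribution of $\theta$. Let $(G_a)_{a\in S}$ be a finite family of $(0,1]$-valued functions of $\theta$, with means $f(a)$. For an even integer $n\ge2$, define
$$\Phi=\Big(\frac1{|S|}\sum_af(a)^n\Big)^{1/n},\qquad\mu(a)=\frac{f(a)^n}{|S|\Phi^n}.$$
Let $P$ be an orthogonal projection in $L_2(\nu)$ of rank at most $D$, where $D\ge n$. Suppose that $\mu(S')\ge\gamma>0$, and that every $a\in S'$ satisfies
$$f_0\le f(a)\le2f_0,\qquad\|P(G_a-f(a))\|^2\ge t f(a).$$
Then for some $b\in S'$, observing a sign $y$ with $\mathbb E[y\mid\theta]=(G_b-f(b))/3$ increases $\Phi^{1+\beta}$, recomputed under the posterior, in expectation by at least
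$$c\beta\gamma\,\Phi^{1+\beta}\,nt^2/D.$$

*Proof.* Note that $t\le1$, since $\mathrm{Var}\,G_a\le f(a)$.

**Step 1: The gain in terms of moments.** Put $v_a=(G_a-f(a))/f(a)$ and $X(a)=f(b)\langle v_a,v_b\rangle/3$. The two signs are equally likely, and the posterior means are $f(a)(1\pm X(a))$. Hence $|X|\le1$, and $\Phi$ is multiplied by $x_\pm=\|1\pm X\|_{L_n(\mu)}\in[0,2]$.

Let $\bar X=\mathbb E_\mu X$, $Y=X-\bar X$ and $e_\pm=\|2\pm Y\|_{L_n(\mu)}-2\ge0$. The triangle inequality gives $x_\pm\ge1\pm\bar X+e_\pm$. On $[0,2]$, we have
$$x^{1+\beta}\ge1+(1+\beta)(x-1)+\beta(x-1)^2/4.$$
The relative gain is therefore at least $\frac12\max e_\pm+\beta\bar X^2/8$.

For an integer $1\le k\le n/2$, the binomial theorem gives
$$\max_\pm\mathbb E_\mu(1\pm Y/2)^n\ge1+\binom n{2k}\mathbb E_\mu(Y/2)^{2k}.$$
So the relative gain is at least
$$\frac1n\log\Big(1+\Big(\frac{n\|Y\|_{L_{2k}(\mu)}}{4k}\Big)^{2k}\Big)+\frac{\beta\bar X^2}8.\tag{B.4}$$

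**Step 2: Choosing $b$.** Let $\mu'$ be $\mu$ conditioned on $S'$. We claim that, for each such $k$, some $b\in S'$ has
$$|\bar X|\ge\frac t{24}\qquad\text{or}\qquad\|Y\|_{L_{2k}(\mu')}\ge\frac t{120}\sqrt{\frac kD}.\tag{B.5}$$
Let $\bar v=\mathbb E_{\mu'}v_a$ and $u_a=v_a-\bar v$. Then $\|P\bar v\|^2+\mathbb E_{\mu'}\|Pu_a\|^2\ge t/(2f_0)$.

If $\|\bar v\|^2\ge t/(4f_0)$, choose $b$ with $\langle\bar v,v_b\rangle\ge\|\bar v\|^2$. Then $\mathbb E_{\mu'}X\ge t/12$, and (B.5) follows.

Otherwise $\mathbb E_{\mu'}\|Pu_a\|^2\ge t/(4f_0)$. For independent $a,b\sim\mu'$, the number $\mathbb E\langle u_a,u_b\rangle^{2k}$ is the squared Frobenius norm of the second moment matrix of $u_a^{\otimes k}$. Applying $P^{\otimes k}$ cannot increase this norm, and leaves rank at most $\binom{\lfloor D\rfloor+k-1}k\le(2eD/k)^k$. Since $\|A\|_F^2\ge(\mathrm{tr}A)^2/\mathrm{rank}A$,
$$\mathbb E\langle u_a,u_b\rangle^{2k}\ge\big(\mathbb E\|Pu_a\|^{2k}\big)^2\Big(\frac k{2eD}\Big)^k\ge\Big(\frac t{4f_0}\Big)^{2k}\Big(\frac k{2eD}\Big)^k.$$
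As $u_b=v_b-\bar v$, convexity yields $b\in S'$ with
$$\|\langle u_\cdot,v_b\rangle\|_{L_{2k}(\mu')}\ge\frac t{8f_0}\sqrt{\frac k{2eD}}.$$
Moreover, $Y-\mathbb E_{\mu'}Y=f(b)\langle u_\cdot,v_b\rangle/3$, and centering at most doubles the norm. This proves (B.5).

**Step 3: Choosing $k$.** Let $x=\gamma n^2t^2/(480^2D)$ and $k=\max\{1,\lfloor x/e\rfloor\}\le n/2$. In the first case of (B.5), the second term of (B.4) suffices because $n\le D$. In the second case, use $\|Y\|_{L_{2k}(\mu)}\ge\sqrt\gamma\|Y\|_{L_{2k}(\mu')}$. The first term of (B.4) is then at least $n^{-1}\log(1+(x/k)^k)\ge x/(6n)$. □

### B.4 Reducing the action set to a small net

**Lemma B.4.** Let $S_0$ be a $4w_*$-separated set of more than $e^{qm}$ points in the centered Euclidean ball of radius $2M$ in $\mathbb R^d$. There are $j<q/2$ and a nonempty $S\subset S_0$ such that:

(i) all of $S$ lies within distance $w_j$ of a subspace $U$ of dimension at most $D_j$;

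(ii) for every subspace $W$ of dimension at most $D_{j+1}$, fewer than $e^{-m}|S|$ points of $S$ lie within distance $w_{j+1}$ of $W$.

*Proof.* Start with $j=0$, $S=S_0$ and $U=\mathbb R^d$. Whenever (ii) fails for some $W$, keep only the points near $W$, set $U=W$, and increase $j$.

If we reached $j=q/2$, at least $e^{qm/2}$ points would remain. Their projections onto $U$ would be $2w_*$-separated in dimension at most $\sqrt d$. A volume bound allows at most $(3d)^{\sqrt d}<e^m$ such points, a contradiction. □

**Lemma B.5.** There is a procedure of price at most $100d^{1/2+2/q}$ that returns $\bar\theta$, a set $\mathcal N\subset\mathcal A$ with $|\mathcal N|\le e^{qm}$, and a map $\pi:\mathcal A\to\mathcal N$. For every $\theta\in\Theta$, with probability at least $0.9$,
$$\max_{a\in\mathcal A}|\langle\theta-\bar\theta,a-\pi(a)\rangle|\le M/48.\tag{B.6}$$

*Proof.* First suppose that $\theta$ has a known, finitely supported prior, and that the coins of Lemma B.1 are exact. Charge $\Lambda^3B^{-6}$ for a coin of level $B$.

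Given a coin $y_0$ with mean $G_b/2$, draw a sign $y$ with mean $(2y_0-f(b))/3$. This is the observation required by Lemma B.3. We keep only $y$, and all posteriors refer to the retained signs. Let
$$\Sigma_t=\mathrm{Cov}_t(\theta)+I/d,$$
where $\mathrm{Cov}_t$ is the posterior covariance after $t$ signs. Then
$$\mathrm{Var}_t(z_a)\le\|a\|_{\Sigma_t}^2\le\mathrm{Var}_t(z_a)+1\le4M^2,$$
and $\log\det\Sigma_t$ stays in an interval of length $5d\log d$.

**Step 1: Epochs.** Let $\Sigma$ be the current matrix at the start of an epoch. Take a maximal $4w_*$-separated subset of $\mathcal A$ in the norm $\|\cdot\|_\Sigma$.

If it has at most $e^{qm}$ points, return it with the nearest-point map and the posterior mean. Since $\mathbb E\|\theta-\bar\theta\|_{\Sigma^{-1}}^2\le d$, with probability at least $0.99$ the left side of (B.6) is at most $40w_*\sqrt d\le M/48-1$.

Otherwise, change coordinates so that $\Sigma=I$, and apply Lemma B.4 to obtain $j,S,U$. The epoch lasts until more than $D_{j+1}$ eigenvalues of $\Sigma_t$ lie outside $[1/2,2]$. Use the thresholds $\tau_i$ with $w=w_j$, and define
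$$f_i(a)=\mathbb E_tG_i(z_a),\qquad m_i=\lceil\sqrt d\rceil(8\lceil\log_2d\rceil)^i,\qquad\Phi_i=\Big(\frac1{|S|}\sum_{a\in S}f_i(a)^{m_i}\Big)^{1/m_i}.$$
Each $\Phi_i^{1+\beta}$ is a convex function of the posterior, and hence a submartingale. Their sum $\Psi$ lies in $[0,n_0]$.

**Step 2: Choosing a test.** Consider a time before the epoch ends. Let $W$ be spanned by the eigenvectors of $\Sigma_t$ with eigenvalues outside $[1/2,2]$. By Lemma B.4(ii), all but an $e^{-m}$ fraction of $S$ satisfies
$$\mathrm{Var}_t(z_a)\ge w_{j+1}^2/2-1\ge\Lambda^{2p+3}\tau.\tag{B.7}$$
Let $E_i=\{a\in S:f_i(a)\ge\tau_i\}$. By Lemma B.2(a), some $E_i$ has size at least $|S|/(2n_0)$. We can therefore choose the largest $i$ with $|E_i|\ge2^{-m_i/2}|S|$. Let $B$ be its level. Then
$$\Phi_i\ge\tau_i/\sqrt2\ge1/(4B^2).$$
The probability measure $\mu\propto f_i^{m_i}$ thus has density at most $d^{3m_i}$ with respect to the uniform measure on $S$. It assigns mass at most

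- $2^{-m_i/2}$ to the actions with $f_i(a)<\tau_i/2$;
- $n_0d^{-m_i}$ to $\bigcup_{l>i}E_l$, by the choice of $i$;
- $d^{3m_i}e^{-m}$ to the actions violating (B.7).

So Lemma B.2(b) applies on a set of $\mu$-mass at least $1/2$. Split this set dyadically by the value of $f_i$. Some part $S'$ has mass at least $\gamma=1/(6\log_2d)$.

**Step 3: The gain.** Let $P$ project, in the posterior $L_2$ space, onto the centered functions $\langle u,\theta-\mathbb E_t\theta\rangle$ with $u\in U+W$. Its rank is at most $2D_j$, and $2D_j\ge m\ge m_i$.

The component of $a\in S$ orthogonal to $U+W$ has length at most $w_j$, and $\Sigma_t\preceq2I$ on $W^\perp$. Hence $\|(I-P)(z_a-\mathbb E_tz_a)\|\le\sqrt2w_j$. For $a\in S'$ and $G=G_i(z_a)$, Lemma B.2(b) gives
$$\|P(G-f_i(a))\|\,\mathrm{sd}(z_a)\ge|\mathrm{Cov}(z_a,G)|-\sqrt2w_j\,\mathrm{sd}(G)\ge\tfrac12|\mathrm{Cov}(z_a,G)|.$$
Therefore $\|P(G-f_i(a))\|^2\ge f_i(a)/(4\Lambda^{2p}B^2)$.

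Apply Lemma B.3 with $n=m_i$, and use $\Phi_i^{1+\beta}\ge c\Lambda^{-2}B^{-2}$. It provides a coin of level $B$ that increases $\Psi$ in expectation by at least
$$\Lambda^{-4p-3}B^{-6}\sqrt d/D_j.$$
Toss this coin and return to Step 2. Its price is $\Lambda^3B^{-6}$, so the level cancels in the ratio of price to gain. Since $\Psi$ is bounded, the epoch ends almost surely, and its expected price is at most $n_0\Lambda^{4p+6}D_j/\sqrt d$.

**Step 4: Summing over epochs.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_t$ at the end of the epoch. The law of total covariance gives $\mathbb E\sum_l\lambda_l\le d$. Thus the expected decrease of the log-determinant is at least
$$\mathbb E\sum_l(\lambda_l-1-\log\lambda_l)\ge D_{j+1}/6.$$
These decreases telescope. The total expected price is at most
$$6n_0\Lambda^{4p+6}d^{1/q-1/2}\cdot5d\log d\le d^{1/2+2/q}.$$
Stop with an arbitrary output before the price exceeds $100d^{1/2+2/q}$. The truncated procedure uses at most $d^8$ coins. It achieves (B.6), with $M/48-1$ in place of $M/48$, with probability at least $0.98$.

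**Step 5: Removing the prior.** Let $\Theta_0\subset\Theta$ be a finite net. The success probabilities of randomized procedures obeying these price and size limits form a convex subset of $\mathbb R^{\Theta_0}$. If this subset missed the orthant $(0.97,\infty)^{\Theta_0}$, a separating hyperplane would give a prior contradicting Step 4. So one procedure succeeds with probability at least $0.97$ at every point of $\Theta_0$.

Choose $\Theta_0$ so fine that rounding $\theta$ changes each index by at most $1/2$ and each coin mean by at most $\zeta$. Rounding and the errors of Lemma B.1 change the law of the transcript by at most $2d^8\zeta$ in total variation. The lemma follows. □

### B.5 Estimating the net

**Lemma B.6.** Given $\mathcal N\subset\mathcal A$ with $|\mathcal N|\le e^{qm}$, all its indices can be estimated to within $2\sqrt d$, with probability at least $0.9$, at price at most $\Lambda^6\sqrt d$.

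*Proof.* By the Kiefer–Wolfowitz theorem, there is a random action $b$ such that $V=\mathbb Ebb^\top$ is invertible on the span of $\mathcal A$ and $a^\top V^{-1}a\le d$ for all $a\in\mathcal A$. Put $k_a(b)=a^\top V^{-1}b$. Then $\mathbb Ek_a(b)^2\le d$ and $z_a=\mathbb E[k_a(b)z_b]$.

For $B=1,2,4,\ldots\le M$, let $\chi_B=\mathrm{clip}_{2B}-\mathrm{clip}_B$. Since $z=\mathrm{clip}_1(z)+\sum_B\chi_B(z)$,
$$\Big|z_a-\sum_B\mathbb E[k_a(b)\chi_B(z_b)]\Big|\le\sqrt d.$$

To estimate one term, sample $b$, measure it with accuracy $\min\{1,\kappa\}B^{p-1}/\Lambda$, and apply $\chi_B\circ h^{-1}$, extended by constants outside the range of $h$. This map is $1/(\kappa B^{p-1})$-Lipschitz. The result $\hat\chi$ is bounded by $B$ and has conditional bias at most $2/\Lambda$. Hence $k_a(b)\hat\chi$ has conditional bias at most $2\sqrt d/\Lambda$ and second moment at most $dB^2$.

By Chebyshev's inequality for martingales, a mean of $\lceil16\Lambda^2B^2\rceil$ samples has error at most $3\sqrt d/\Lambda$, with conditional probability at least $15/16$. The median of $2\lceil qm\rceil+1$ such means fails with probability at most $2^{-2qm}$.

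Use the same samples for all $a$, and take a union bound over $\mathcal N$ and $B$. The total error is at most $2\sqrt d$. The price is at most $\sum_BCm\Lambda^4B^{4-2p}\le\Lambda^6\sqrt d$. □

### B.6 Proofs of the theorems

*Proof of Theorem 4.1.* Apply Lemmas B.5 and B.6, and estimate $z_a$ by $\hat z_{\pi(a)}+\langle\bar\theta,a-\pi(a)\rangle$. With probability at least $0.8$, all errors are at most $M/48+2\sqrt d\le M/24$.

Every accuracy used is at most $M^p$, which is $\varrho^p$ in the original units. The price in those units is at most
$$Cd^{1/2+2/q}(M/\varrho)^{2p}\le Cd^{p+1/2+(p^2+2p+2)/q}\varrho^{-2p}.$$
The choice of $q$ completes the proof. □

*Proof of Theorem 4.2.* There are at most $1+\log_2T$ phases. By Lemma A.1, Theorem 4.1 and the usual bound for medians, with probability at least $1-\delta$ every phase estimates its active indices to within $\rho/8$. By induction, an optimal action stays active and the active indices stay in $[x-\rho,x+\rho]$.

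Set $\Delta=\rho|x|^{p-1}$ if $|x|\ge2\rho$, and $\Delta=\varrho^p$ otherwise. Each round of the phase has regret at most $C\Delta$, and every accuracy is at most $\Delta\le1$.

Let $n=C\iota d^{p+1/2+\alpha}$. The price of the phase is at most $n/\Delta^2$. For a spanner phase, this holds because its price is at most $Cd^3/\Delta^2$ and $p\ge3$. By Lemma A.2, each phase has regret at most $C(R\iota n+\sqrt{\iota nJ})$. The rounds after the last phase contribute at most $2K$. Summing proves the theorem. □

## C Proofs from Section 5

Let $s=\lfloor\sqrt d\rfloor$. Call a finite set $\mathcal A$ *spread* if
$$\sum_{a\in I}\langle a,y\rangle^2\le\|y\|^2\qquad\text{for all }y\in\mathbb R^d\text{ and all }I\subset\mathcal A\text{ with }|I|\le s.$$
A spread set lies in the unit ball. For each $y$, fewer than $s$ of its points satisfy $|\langle a,y\rangle|>\|y\|/\sqrt s$.

Set $b=C_1\log^2(dT)$, with $C_1$ a large absolute constant, and $k=s/(4b^2)$.

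**Lemma C.1 (The learner cannot reach the steep region).** Let $\mathcal A$ be spread, $d\ge d_0$, $T\ge s$ and $\gamma^2=k/T$. Let $\phi\in C^2(\mathbb R)$ satisfy $|\phi|,|\phi'|,|\phi''|\le\gamma$. Suppose that $g\sim N(0,I_d)$ and that a deterministic learner observes
$$y_t=\phi(\langle g,a_t\rangle)+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. Then $\max_{t\le T}|\langle g,a_t\rangle|\le b$ with probability at least $0.95$.

*Proof.* Write $z_j=\langle g,a_j\rangle$. After $t$ rounds, the posterior density is proportional to $e^{-U_t}$, where
$$U_t(g)=\tfrac12\|g\|^2+\tfrac12\sum_{j\le t}(y_j-\phi(z_j))^2.$$
Define
$$V_t=I+\gamma^2\sum_{j\le t}a_ja_j^\top,\qquad S_t=V_t^{-1}\nabla U_t,\qquad Y_t=g-S_t.$$
With $X_t=\sum_{j\le t}\xi_j\phi'(z_j)a_j$, we have
$$V_tY_t=(V_t-I)g+X_t.\tag{C.1}$$

**Step 1: The Hessian.** Let $H_t=\|V_t^{-1/2}\nabla^2U_tV_t^{-1/2}\|$, where
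$$\nabla^2U_t=I+\sum_{j\le t}\big(\phi'(z_j)^2-\xi_j\phi''(z_j)\big)a_ja_j^\top.$$
For predictable symmetric matrices $A_j$, the process $\mathrm{tr}\exp(\sum_j\xi_jA_j-\frac12\sum_jA_j^2)$ is a supermartingale (Tropp, 2011). Apply this, conditionally on $g$, to $A_j=\pm\phi''(z_j)a_ja_j^\top$. Since $\sum_jA_j^2\preceq V_t-I$, we obtain
$$\mathbb P(H_t>2+x)\le2de^{-x}.$$
For $n=2\lceil\log(dT)\rceil$, it follows that $\|1+H_t\|_{L_n}\le Cn$.

**Step 2: Integration by parts.** Fix $t<T$. Let $\chi_a=1$ for $a=a_{t+1}$. For every other action, let
$$\chi_a=\min\{1,\ (|\langle Y_t,a\rangle|-\|Y_t\|/\sqrt s)_+\}.$$
At most $s$ of these weights are nonzero. Put $Z_{t,a}=\chi_a\langle S_t,a\rangle$.

Hold the observed data fixed and differentiate in $g$ along $u=V_t^{-1}a$, which depends only on the data. Then
$$\partial_uU_t=\langle S_t,a\rangle,\qquad\|\partial_uS_t\|\le H_t,\qquad|\partial_u\chi_a|\le2(1+H_t).$$
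The posterior has Gaussian tails, so $\mathbb E[F\,\partial_uU_t]=\mathbb E[\partial_uF]$ for $F=\chi_a^n\langle S_t,a\rangle^{n-1}$. With $L=8n(1+H_t)$, this gives
$$\mathbb EZ_{t,a}^n\le\mathbb E\Big[\mathbf 1_{\chi_a>0}\frac L4\big(|Z_{t,a}|^{n-1}+|Z_{t,a}|^{n-2}\big)\Big]\le\frac12\mathbb EZ_{t,a}^n+\frac12\mathbb E[\mathbf 1_{\chi_a>0}L^n].$$
The last step separates the cases $|Z_{t,a}|\ge L$ and $|Z_{t,a}|<L$. Summing over actions yields
$$\mathbb E\sum_aZ_{t,a}^n\le s(Cn^2)^n.$$
Let $\ell=b/4$. By Markov's inequality, Gaussian tails and Doob's inequality, with probability at least $0.95$,
$$|Z_{t,a}|\le\ell,\qquad|\xi_t|\le\ell,\qquad\|X_t\|\le10\sqrt k\qquad\text{for all }t<T\text{ and all }a.\tag{C.2}$$

**Step 3: Induction.** Assume (C.2), and suppose that $|z_j|\le b$ for $j\le t$. For such $j$, (C.1) gives
$$\|Y_j\|\le\sqrt{g^\top(V_j-I)g}+\|X_j\|\le(b+10)\sqrt k\le\sqrt s.$$
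It also gives
$$V_j(Y_j-Y_{j-1})=\big(\gamma^2\langle S_{j-1},a_j\rangle+\xi_j\phi'(z_j)\big)a_j.$$
Since $\gamma\le1$, we get $\|Y_j-Y_{j-1}\|\le2\ell$.

Let $a=a_{t+1}$. If $|\langle Y_t,a\rangle|<2$, then $|\langle g,a\rangle|\le2+\ell$. Otherwise, recalling that $Y_0=0$, take the first $j$ with $|\langle Y_j,a\rangle|\ge2$. At time $j$ we have $\chi_a=1$ and $|\langle Y_j,a\rangle|\le2+2\ell$. Thus
$$|\langle g,a\rangle|\le|\langle Y_j,a\rangle|+|Z_{j,a}|\le2+3\ell\le b.$$
This completes the induction. □

*Proof of Theorem 5.1.*

**Step 1: The instances.** Let $N=\lceil e^s\rceil$. Draw $g_1,\dots,g_N$ independently from $N(0,I_d)$, and put
$$v_i=g_i/(4\sqrt d),\qquad\mathcal A=\{v_1,\dots,v_N\}.$$
A $d\times s$ standard Gaussian matrix has norm above $\sqrt d+\sqrt s+x$ with probability at most $e^{-x^2/2}$. Take $x=2.5\sqrt d$ and a union bound over at most $e^{2d}$ subsets. Together with a chi-square tail bound, this shows that the event
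$$\mathcal E=\{\mathcal A\text{ is spread, and }\|g_i\|^2\ge d/2\text{ for all }i\}$$
has probability at least $0.9$.

Fix a smooth cutoff $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\gamma^2=k/T$, and define $\eta$ and $\phi$ by
$$C_0(\eta b)^p=\sigma\gamma,\qquad\phi(z)=h(\eta z)\chi(z/b)/\sigma.$$
The conditions on $T$ give $\eta\le1/(4\sqrt d)$ and $b\le Cd^{2/5}$. For a large enough $C_0\ge1$, the function $\phi$ satisfies the conditions of Lemma C.1.

Instance $i$ has parameter $\eta g_i$, which lies in the unit ball on $\mathcal E$. Call a run *good* if $|\langle g_i,a_t\rangle|\le b$ for all $t\le T$. On good runs, the rewards divided by $\sigma$ coincide with observations generated by $\phi$.

**Step 2: From the Gaussian prior to the finite prior.** For $\mathbf i\in[N]^T$ and $y\in\mathbb R^T$, write $z_t=\langle g,v_{i_t}\rangle$, and set
$$L(g;\mathbf i,y)=\exp\sum_t\big(y_t\phi(z_t)-\phi(z_t)^2/2\big),$$
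$$\tilde L=L\cdot\mathbf 1\{L\le e^{s/4},\ \max_t|z_t|\le b\}.$$
Let $Q=N(0,I_T)$. A deterministic learner defines a map $y\mapsto\mathbf i(y)$, and $L(g;\mathbf i(y),y)$ is the density of its observations with respect to $Q$.

Under that density, $\log L\le k/2+10\sqrt k\le s/4$ with probability at least $0.99$, by Chebyshev's inequality. So on $\mathcal E$, Lemma C.1 gives, for a fresh Gaussian $g$,
$$\mathbb E_Q\mathbb E_g\tilde L(g;\mathbf i(y),y)\ge0.9.$$

Now fix $(\mathbf i,y)$ and condition on $g_{i_1},\dots,g_{i_T}$. At least $N/2$ of the values $\tilde L(g_i;\mathbf i,y)$ remain independent, with mean $\mathbb E_g\tilde L$ and range $[0,e^{s/4}]$. Define
$$\mathrm{gap}(\mathbf i,y)=\tfrac12(\mathbb E_g\tilde L-0.1)-\frac1N\sum_i\tilde L(g_i;\mathbf i,y).$$
By Hoeffding's inequality, this is positive with probability at most $\exp(-0.01e^{s/2})$. Since $T\le\exp(d^{1/5})$,
$$\mathbb E\,\mathbb E_Q\max_{\mathbf i}\mathrm{gap}(\mathbf i,y)_+\le e^{s/4}N^T\exp(-0.01e^{s/2})\le0.01.$$
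Fix a realization in $\mathcal E$ for which $\mathbb E_Q\max_{\mathbf i}\mathrm{gap}_+\le0.05$. This choice does not depend on the learner. For a uniformly random instance, every deterministic learner has a good run with probability at least $0.4-0.05>1/3$. Averaging extends this to randomized learners.

**Step 3: Regret.** In instance $i$, action $v_i$ has index at least $\eta\sqrt d/8$. On a good run, every round therefore has regret at least
$$\frac\kappa p(\eta\sqrt d/8)^p-K(\eta b)^p\ge c\,\eta^pd^{p/2}.$$
The average expected regret is at least
$$cT\eta^pd^{p/2}\ge c\,\sigma d^{p/2}\sqrt{sT}/b^{p+1}.$$
Since $d\le T$, this is the claimed bound. □

## D Proof from Section 6

*Proof of Corollary 6.1.* The derivative has finitely many zeros $z_l$ in $[-1,1]$. They are interior and have even multiplicities $p_l-1$, so $3\le p_l\le p$. On $[-1,1]$, the function $h'$ is within constant factors of $\prod_l|z-z_l|^{p_l-1}$.

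For the upper bound, we modify Algorithm 1. Fix a small constant $\rho_0>0$. In the constantly many phases with $\rho\ge\rho_0$, measure a spanner with accuracy $cd^{-p}$. This suffices because $|h(x)-h(y)|\ge c|x-y|^p$. It takes $C\iota d^{2p+1}$ rounds, which (5.1) absorbs when $T\ge d^{3p+2}$.

For $\rho<\rho_0$, there are two cases.

- If $x$ is at distance at least $2\rho$ from every $z_l$, the slope varies by a constant factor on the current interval. A spanner phase then works with $\Delta=c\rho h'(x)$.
- Otherwise, $x$ is near one zero $z_l$. Apply Theorem 4.1 with $\varrho=3\rho$ to the actions $(a,1)$, the parameter $(\theta^*,-z_l)$ and the link $h(z_l+\cdot)-h(z_l)$.

The rest of the proof of Theorem 4.2 is unchanged.

For the lower bound, take a zero $z_0$ of multiplicity $p-1$ and a constant $0<r\le1-|z_0|$. For small $r$, the link $z\mapsto h(z_0+rz)-h(z_0)$ satisfies the hypotheses of Theorem 5.1. Embed its hard instances from dimension $d-1$ by
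$$a\mapsto(\sqrt{|z_0|},\sqrt r\,a),\qquad\theta\mapsto(\mathrm{sign}(z_0)\sqrt{|z_0|},\sqrt r\,\theta).$$
These vectors lie in the unit ball, and the regret is preserved. □
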